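\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sF}{\mathsf{F}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On the Optimal Constant of Asymptotic Regularity for the Krasnosel'ski\u{\i}--Mann Iteration in CAT(0) Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
For a nonexpansive self-map of a bounded convex set $K$, the residual of the Krasnosel'ski\u{\i}--Mann iteration is at most $\diam(K)/\sqrt{\pi\tau_n}$, where $\tau_n=\sum_{i\le n}\lambda_i(1-\lambda_i)$. This estimate is optimal in normed spaces and has recently been extended to $CAT(0)$ spaces. We show that it is not optimal in $CAT(0)$ spaces. For constant step sizes, and for variable ones not exceeding $1/10$, we prove the bound $\diam(K)/(2\sqrt{\tau_n})$, and the constant $1/2$ is the best possible in every nontrivial $CAT(0)$ space. For arbitrary step sizes, we lower $1/\sqrt\pi$ to $\sqrt{7/24}$ for all $n$, and to $1/\sqrt6+O(1/\tau_n)$ for large $\tau_n$, uniformly in the space and in the mapping.

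\medskip
\noindent\textbf{Keywords:} $CAT(0)$ spaces, nonexpansive mappings, Krasnosel'ski\u{\i}--Mann iterates, sharp constants, random walks.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 47H09, 47J26, 53C23, 60G50.

\section{Introduction}

Many optimization methods on hyperbolic spaces and other spaces of nonpositive curvature amount to finding a fixed point of a nonexpansive mapping $T$. The Krasnosel'ski\u{\i}--Mann (KM) iteration does this by repeatedly moving from a point $x$ towards $Tx$ along a geodesic. Its progress is measured by the residual $d(x_n,Tx_n)$.

Foglia and Colao \cite{FC} proved that in a complete $CAT(0)$ space this residual satisfies the normed-space bound of Cominetti, Soto and Vaisman \cite{CSV}, with the same constant $1/\sqrt\pi\approx0.564$. Their argument uses only the convexity of the distance. Since the constant is optimal in normed spaces \cite{BC}, any improvement must use more of the geometry.

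In this paper we use the strong convexity of the squared distance. Under the hypotheses of \cite{FC} we obtain the constant $\sqrt{7/24}\approx0.540$, and asymptotically $1/\sqrt6\approx0.408$. The latter nearly halves the number of iterations that guarantees a given high accuracy. For constant step sizes, which is the setting of the original theorem of Baillon and Bruck \cite{BB}, and for small variable step sizes, we show that the optimal constant is exactly $1/2$. To our knowledge these bounds are new even in Hilbert spaces. We do not prove that $1/2$ is valid for every sequence of step sizes.

Section~\ref{sec:prel} collects the tools we need, and Section~\ref{sec:known} reviews the known rates. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:sharp} is devoted to lower bounds, and Section~\ref{sec:concl} to the questions that remain open.

\section{Preliminaries}\label{sec:prel}

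We refer to \cite{BH,Bacak} for background on $CAT(0)$ spaces. Such a space $(X,d)$ is uniquely geodesic, and $(1-t)x\oplus ty$ denotes the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. The only curvature property we use is that, for all $x,y,z\in X$ and $t\in[0,1]$,
\begin{equation}\label{eq:CN}
d\big((1-t)x\oplus ty,z\big)^2\le(1-t)\,d(x,z)^2+t\,d(y,z)^2-t(1-t)\,d(x,y)^2 .
\end{equation}
A mapping $T:K\to K$ is nonexpansive if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in K$.

We also need the following classical facts.
\begin{itemize}
\item[\textbf{(P1)}] \emph{Log-concavity.} Let $Y$ be a finite sum of independent Bernoulli variables, each taken with either sign. The sequences $v\mapsto\PP(Y=v)$ and $v\mapsto\PP(Y\in\{v,v+1\})$ are convolutions of two-term sequences, so they are log-concave and their supports are intervals. In particular, if $Y$ is symmetric, then $\PP(Y=v)$ is nonincreasing in $|v|$.
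\item[\textbf{(P2)}] \emph{Reflection principle.} Consider a finite random walk started at $1$, with independent symmetric increments in $\{-1,0,1\}$ whose sum has law $\mu$. For $v\ge1$, the probability that the walk stays positive and ends at $v$ is $\mu(v-1)-\mu(v+1)$.
\item[\textbf{(P3)}] \emph{Chebyshev's sum inequality.} If $(a_l)$ is nondecreasing, $(b_l)$ is nonincreasing and $\lambda_l>0$, then $\sum\lambda_l\cdot\sum\lambda_la_lb_l\le\sum\lambda_la_l\cdot\sum\lambda_lb_l$.
\item[\textbf{(P4)}] \emph{Method of moments.} If all the moments of a sequence of random variables converge to those of a Gamma law, then the sequence converges to that law in distribution \cite[Section~30]{Bil}.
\end{itemize}

\section{The Krasnosel'ski\u{\i}--Mann iterative method}\label{sec:known}

Let $K\subset X$ be convex and let $T:K\to K$ be nonexpansive. Given $x_0\in K$ and step sizes $\lambda_k\in(0,1)$, the KM iteration is
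\begin{equation}\label{eq:KM}
x_k=(1-\lambda_k)x_{k-1}\oplus\lambda_kTx_{k-1},\qquad k\ge1 .
\end{equation}
Throughout the paper we write
\[
r_k=d(x_k,Tx_k),\qquad q_k=\lambda_k(1-\lambda_k),\qquad S_k=\sum_{i=1}^k\lambda_i,\qquad\tau_k=\sum_{i=1}^kq_i .
\]

\subsection{Rate of asymptotic regularity}

In normed spaces, the estimate
\begin{equation}\label{eq:CSV}
r_n\le\frac{\diam(K)}{\sqrt{\pi\tau_n}}
\end{equation}
was proved in \cite{BB} for constant steps and in \cite{CSV} for arbitrary steps. Its extension to complete $CAT(0)$ spaces is \cite[Theorem~4.1]{FC}. A rate of the same order in $CAT(0)$ spaces had been obtained earlier by Leu\c{s}tean \cite{Leu}.

Bravo and Cominetti \cite{BC} showed that $1/\sqrt\pi$ cannot be lowered in $\ell^\infty$, even for constant steps. Their extremal steps are close to $1$. For the particular choice $\lambda_k\equiv1/2$, their computations indicate a best normed-space constant of about $0.488$, and of about $0.461$ as $n\to\infty$.

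In Hilbert spaces there are also bounds in terms of $R=d(x_0,\mathrm{Fix}(T))$. Vaisman derived $r_n\le R/\sqrt{\tau_n}$ from \eqref{eq:CN} and the monotonicity of the residuals (see \cite[Proposition~11]{CSV}). For certain constant steps the tight bound is known, and it is asymptotic to $R/\sqrt{e\tau_n}$ \cite{Lieder,GY}. Since $R$ may equal $\diam(K)$ and $e<\pi$, these results do not lower the constant in \eqref{eq:CSV}.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $K$ be a convex subset of a $CAT(0)$ space, let $T:K\to K$ be nonexpansive, and let $(x_k)$ be given by \eqref{eq:KM}. Fix $n\ge1$ and set
\[
D:=\max_{0\le k\le n}d(x_0,Tx_k)\le\diam(K).
\]
\begin{itemize}
\item[\rm(a)] For arbitrary step sizes,
\[
d(x_n,Tx_n)\le\frac{2D}{\sqrt{16\tau_n+7}-1}\le\sqrt{\frac7{24}}\;\frac{D}{\sqrt{\tau_n}} .
\]
\item[\rm(b)] If $\lambda_1=\dots=\lambda_n$, or if $\lambda_i\le1/10$ for all $i\le n$, then
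\[
d(x_n,Tx_n)\le\frac{D}{2\sqrt{\tau_n}} .
\]
In either class the constant $1/2$ is optimal, even with $\diam(K)$ in place of $D$, in every $CAT(0)$ space with at least two points.
\item[\rm(c)] There is an absolute constant $C$ such that, for arbitrary step sizes with $6\tau_n>C$,
\[
d(x_n,Tx_n)\le\frac{D}{\sqrt{6\tau_n-C}} .
\]
\end{itemize}
\end{theorem}

The random process in the proof is the fox-and-hare race of \cite{CSV}, and its link with a random walk is also taken from that paper. We run this process on squared distances, so that the last term of \eqref{eq:CN} gives a gain at every step, and we compare the iteration with a translation of the real line. This yields (a). For (b) we stop the process early, and for (c) we reweight its transitions. The optimality claim in (b) is proved in Example~\ref{ex:segment}.

\subsection{Comparison with a translation}

For $0\le m\le k\le n$, set
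\[
G_{m,k}=d(x_m,Tx_k)^2,\qquad F_{m,k}=d(x_m,x_k)^2,\qquad g_{m,k}=1+S_k-S_m .
\]

\begin{lemma}\label{lem:rec}
The sequence $(r_k)$ is nonincreasing, and
\begin{align}
G_{m,k}&\le(1-\lambda_m)G_{m-1,k}+\lambda_mF_{m-1,k}-q_mr_{m-1}^2&&(1\le m\le k),\label{eq:A}\\
F_{m,k}&\le(1-\lambda_k)F_{m,k-1}+\lambda_kG_{m,k-1}-q_kr_{k-1}^2&&(0\le m<k).\label{eq:B}
\end{align}
Both relations become equalities if $G$, $F$ and $r$ are replaced by $g^2$, $(g-1)^2$ and $1$.
\end{lemma}

\begin{proof}
We have $r_k\le d(x_k,Tx_{k-1})+d(x_{k-1},x_k)=r_{k-1}$. To obtain \eqref{eq:A}, apply \eqref{eq:CN} to $x_m$ with $z=Tx_k$ and use $d(Tx_{m-1},Tx_k)\le d(x_{m-1},x_k)$. To obtain \eqref{eq:B}, apply \eqref{eq:CN} to $x_k$ with $z=x_m$. All these steps are equalities for $Tx=x+1$ on $\mathbb R$, which gives the last claim.
\end{proof}

The next lemma allows us to assume that the first and last residuals are comparable.

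\begin{lemma}\label{lem:min}
Let $c>0$ and $C\ge0$, and consider a class of finite step sequences that is closed under deletion of the first term. If the inequality $(c\tau_n-C)r_n^2\le D^2$ fails in this class, then a counterexample with minimal $n$ satisfies $r_0^2<c\,r_n^2$.
\end{lemma}

\begin{proof}
Clearly $n\ge1$. By \eqref{eq:B} and induction, $F_{0,k}\le D^2$. Hence \eqref{eq:A} gives $G_{1,k}\le D^2-q_1r_0^2$ for $1\le k\le n$. The orbit $x_1,\dots,x_n$ is not a counterexample, so
\[
\big(c(\tau_n-q_1)-C\big)r_n^2\le D^2-q_1r_0^2<(c\tau_n-C)r_n^2-q_1r_0^2 .
\]
The claim follows because $q_1>0$.
\end{proof}

There is nothing to prove if $r_n=0$. From now on we rescale the metric so that $r_n=1$, and we put $e_k=r_k^2-1$. Thus $e_0\ge\dots\ge e_n=0$.

Let $A_i,B_i$ $(1\le i\le n)$ be independent Bernoulli variables with $\E A_i=\E B_i=\lambda_i$. Write $A(m,k]=\sum_{m<i\le k}A_i$, and similarly $B(m,k]$, and set
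\[
W_i=1+B(i,n]-A(i,n].
\]
Fix a threshold $j\in\{0,\dots,n\}$. We define a Markov chain on symbols $\sG(m,k)$ and $\sF(m,k)$, started at $\sG(n,n)$:
\begin{itemize}
\item at $\sG(m,k)$ it reads $A_m$, and moves to $\sG(m-1,k)$ if $A_m=0$ and to $\sF(m-1,k)$ if $A_m=1$;
\item at $\sF(m,k)$ it reads $B_k$, and moves to $\sF(m,k-1)$ if $B_k=0$ and to $\sG(m,k-1)$ if $B_k=1$.
\end{itemize}
The chain stops on reaching a state of the form $\sG(0,k)$, $\sF(k,k)$ or $\sF(m,j)$. No variable is read twice.

Let $\Omega_j$ be the event that the final state has the form $\sG(0,\kappa)$; this also defines the random index $\kappa$. Note that $\Omega_j=\Omega_0\cap\{\kappa\ge j\}$. Let $\mathcal A$ be the event that $W_i\ge1$ for all $j\le i\le n$, and for $0\le l\le j$ set
\[
J_l=W_j-A(l,j],\qquad M_l=\PP(\mathcal A,\ J_l\ge1)>0 .
\]
Finally, define
\[
V_j=\E\big[(1+S_\kappa)^2\mid\Omega_j\big],\qquad\nu_j=\E[J_0\mid\Omega_j].
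\]

\begin{lemma}\label{lem:chain}
We have $\Omega_j=\mathcal A\cap\{J_0\ge1\}$, and for $1\le l\le j$ the chain stops at $\sF(l-1,j)$ with probability $\pi_l:=M_l-M_{l-1}$. Conditionally on $\Omega_j$ and $\kappa$, the variable $J_0+S_j$ has mean $1+S_\kappa$ and variance $\tau_\kappa-\tau_j$. In particular,
\begin{equation}\label{eq:drop}
\nu_j\ge\nu_{j-1}-\lambda_j\qquad(1\le j\le n).
\end{equation}
\end{lemma}

\begin{proof}
At $\sG(m,k)$ we have $A(m,n]=B(k,n]$, so $W_k=1+A(m,k]$. At $\sF(m,k)$ we have $A(m,n]=B(k,n]+1$ and $A_{m+1}=1$, so $W_k=A(m,k]$, which is positive unless $m=k$. The second index decreases by unit steps. Therefore:
\begin{itemize}
\item if the chain stops at $\sF(k,k)$, then $W_k=0$ and $\mathcal A$ fails;
\item if it stops at $\sF(l-1,j)$ with $l\le j$, then $\mathcal A$ holds and $J_{l-1}<1\le J_l$;
\item if it stops at $\sG(0,\kappa)$, then $W_i=1+A(0,i]+B(i,\kappa]$ for $i\le\kappa$, so $\mathcal A$ holds and $J_0=1+B(j,\kappa]\ge1$.
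\end{itemize}
These outcomes are exhaustive. Since $J_l$ is nondecreasing in $l$, the events $\mathcal A^c$, $\mathcal A\cap\{J_{l-1}<1\le J_l\}$ and $\mathcal A\cap\{J_0\ge1\}$ are pairwise disjoint. Hence each outcome coincides with the corresponding event.

In the last case the variables $B_i$ with $i\le\kappa$ have not been read, which gives the conditional mean and variance. Thus $\nu_j+S_j=\E[1+S_\kappa\mid\Omega_0,\ \kappa\ge j]$. This is nondecreasing in $j$, which proves \eqref{eq:drop}.
\end{proof}

\begin{proposition}\label{prop:comp}
With $t_l=S_j-S_{l-1}$, we have
\begin{equation}\label{eq:comp}
(V_j-D^2)M_0\le\sum_{l=1}^j\pi_lt_l\sum_{i=l}^j\lambda_ie_{i-1}-\sum_{l=1}^jq_lM_le_{l-1}.
\end{equation}
\end{proposition}

\begin{proof}
Give the state $\sG(m,k)$ the value $G_{m,k}-g_{m,k}^2$, and give $\sF(m,k)$ the value $F_{m,k}-(g_{m,k}-1)^2$. The initial value is $0$. By Lemma~\ref{lem:rec}, reading $A_l$ or $B_l$ increases the conditional expectation of the value by at least $q_le_{l-1}\ge0$. For $l\le j$, the variable $A_l$ is read with probability at least $M_0+\pi_1+\dots+\pi_l=M_l$. So the expected final value is at least $\sum_{l\le j}q_lM_le_{l-1}$.

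On the other hand, the final value is $0$ at $\sF(k,k)$, and it is at most $D^2-(1+S_\kappa)^2$ on $\Omega_j$. At $\sF(l-1,j)$, the triangle and Cauchy--Schwarz inequalities bound it by
\[
\Big(\sum_{i=l}^j\lambda_ir_{i-1}\Big)^2-t_l^2\le t_l\sum_{i=l}^j\lambda_ie_{i-1}.
\]
Comparing the two estimates gives \eqref{eq:comp}.
\end{proof}

We now bound $V_j$ from below.

\begin{proposition}\label{prop:V}
Let $\varepsilon=1-\min_{i\le n}\lambda_i$ and $\gamma(S)=\min\{1,(1+S)/2\}$. Then
\begin{equation}\label{eq:V}
V_j\ge4\tau_n+S_j^2-2\tau_j+\gamma(S_j)-\varepsilon(\nu_j-1).
\end{equation}
\end{proposition}

\begin{proof}
Put $S=S_j$, $Z=W_j-1$, $N=A(0,j]$ and $Y=Z-N$. Let $\mu$ be the law of $Z$, and let $y_v=\PP(Y=v)=\E\mu(N+v)$. By (P1),
\begin{equation}\label{eq:mono}
y_0\ge y_1\ge y_2\qquad\text{and}\qquad y_{-1}\ge y_1 .
\end{equation}
A superscript $(i)$ will mean that the variables of index $i$ are omitted. The numbers $y^{(i)}_v$ also satisfy \eqref{eq:mono}.

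By (P2), $\PP(\mathcal A,\ J_0=v)=y_{v-1}-y_{v+1}$ for $v\ge1$. Setting $\chi(v)=\mathbf 1_{v\ge0}+\mathbf 1_{v\ge1}$ and summing by parts, we get
\[
M_0=y_0+y_1,\qquad\E[J_0;\Omega_j]=\E\chi(Y),\qquad\E[J_0^2;\Omega_j]=y_0+2\E[Y\chi(Y)].
\]
Consequently,
\begin{equation}\label{eq:second}
\E[(J_0+S)^2;\Omega_j]=y_0+S^2M_0+2\E[(Y+S)\chi(Y)].
\end{equation}
We expand $Y+S=\sum_{i\le j}(\lambda_i-A_i)+\sum_{i>j}(B_i-A_i)$. For $i\le j$,
\[
\E[(\lambda_i-A_i)\chi(Y)]=q_i\big(y_0^{(i)}+y_1^{(i)}\big)\ge q_iM_0 ,
\]
because $M_0$ is a convex combination of $y_0^{(i)}+y_1^{(i)}$ and $y_1^{(i)}+y_2^{(i)}$. For $i>j$ we have $M_0=q_i\big(y_{-1}^{(i)}+y_2^{(i)}\big)+(1-q_i)\big(y_0^{(i)}+y_1^{(i)}\big)$ and $q_i\le1/4$, so
\begin{align*}
\E[(B_i-A_i)\chi(Y)]&=q_i\big(y_{-1}^{(i)}+2y_0^{(i)}+y_1^{(i)}\big)\\
&=q_i\Big[2M_0+(1-2q_i)\big(y_{-1}^{(i)}-y_1^{(i)}\big)+2q_i\big(y_0^{(i)}-y_2^{(i)}\big)\Big]\\
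&\ge2q_iM_0+\tfrac12q_i\big(y_{-1}^{(i)}-y_1^{(i)}\big).
\end{align*}
Moreover, $\sum_{i>j}q_i\big(\mu^{(i)}(v-1)-\mu^{(i)}(v+1)\big)=\E[Z;Z=v]=v\mu(v)$. Hence
\[
\sum_{i>j}q_i\big(y_{-1}^{(i)}-y_1^{(i)}\big)=\E[N\mu(N)]=\sum_{l\le j}\lambda_l\,\E\mu(N-A_l+1)\ge Sy_1 .
\]
Since $y_0\ge y_1$, we have $y_0+Sy_1\ge\gamma(S)M_0$. Substituting in \eqref{eq:second} gives
\[
\E[(J_0+S)^2\mid\Omega_j]\ge4\tau_n+S^2-2\tau_j+\gamma(S).
\]
By Lemma~\ref{lem:chain}, the left-hand side equals $V_j+\E[\tau_\kappa-\tau_j\mid\Omega_j]$. The last term is at most $\varepsilon\,\E[S_\kappa-S_j\mid\Omega_j]=\varepsilon(\nu_j-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $j=0$. Proposition~\ref{prop:comp} gives $D^2\ge V_0$, and Jensen's inequality gives $V_0\ge\nu_0^2$. By \eqref{eq:V},
\[
D^2+D\ge V_0+\nu_0\ge4\tau_n+\tfrac32 .
\]
Thus $D\ge x:=(\sqrt{16\tau_n+7}-1)/2$, which is the first inequality. The second follows from $4\tau_n=x^2+x-\frac32=\frac76x^2-\frac16(x-3)^2$.
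\end{proof}

\subsection{The optimal constant $1/2$}

A positive threshold $j$ can raise $V_j$ above $4\tau_n$. The price is the right-hand side of \eqref{eq:comp}, which we now estimate.

\begin{lemma}\label{lem:haz}
For $1\le l\le j$ we have $\pi_l\le\lambda_lM_l/\nu_j$.
\end{lemma}

\begin{proof}
For $v\ge0$ let $b_l(v)=\PP(\mathcal A,\ J_l>v)$. Then $b_l(0)=M_l$ and
\begin{equation}\label{eq:b}
b_{l-1}(v)=(1-\lambda_l)b_l(v)+\lambda_lb_l(v+1).
\end{equation}
With $\theta=b_l(1)/b_l(0)$, this gives $\pi_l=\lambda_l(1-\theta)M_l$.

By (P2), $b_l(v)=\PP\big(W_j-1-A(l,j]\in\{v,v+1\}\big)$, which is log-concave by (P1). Hence $b_l(v+1)\le\theta\,b_l(v)$ for all $v\ge0$. By \eqref{eq:b}, the same inequality holds for $b_{l-1},\dots,b_0$. Since $\nu_j=\sum_{v\ge0}b_0(v)/b_0(0)$, we get $\nu_j\le1+\theta\nu_j$, that is, $1-\theta\le1/\nu_j$.
\end{proof}

\begin{proposition}\label{prop:cost}
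Let $j\ge1$, $\Lambda\ge\max_{l\le j}\lambda_l$ and $\Theta=(S_j+\Lambda)(2S_j+\Lambda)/6$. Then
\begin{equation}\label{eq:cost}
(V_j-D^2)M_0\le\Big(\frac{\Theta}{\nu_j}-(1-\Lambda)\Big)\sum_{l=1}^j\lambda_lM_le_{l-1}.
\end{equation}
\end{proposition}

\begin{proof}
In view of \eqref{eq:comp}, Lemma~\ref{lem:haz} and $q_l\ge(1-\Lambda)\lambda_l$, it is enough to prove
\begin{equation}\label{eq:cheb}
\sum_{l=1}^j\lambda_lM_lt_l\sum_{i=l}^j\lambda_ie_{i-1}\le\Theta\sum_{l=1}^j\lambda_lM_le_{l-1}.
\end{equation}
Both sides are linear in the nonnegative nonincreasing sequence $e$. We may therefore assume that $e_{l-1}=\mathbf 1_{l\le h}$ for some $1\le h\le j$. For $l\le h$, the sequence $M_l$ is nondecreasing and $t_l(S_h-S_{l-1})$ is nonincreasing. Also $(S_h-S_{l-1})/S_h\le t_l/S_j$. By (P3), the left-hand side of \eqref{eq:cheb} is at most
\[
\sum_{l\le h}\lambda_lM_l\cdot\sum_{l\le h}\lambda_lt_l\,\frac{S_h-S_{l-1}}{S_h}\le\sum_{l\le h}\lambda_lM_l\cdot\frac1{S_j}\sum_{l\le j}\lambda_lt_l^2 .
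\]
Let $\Psi(t)=t^3/3+\Lambda t^2/2+\Lambda^2t/6$. The difference $\Psi(t_l)-\Psi(t_l-\lambda_l)$ increases with $\Lambda$, and it equals $\lambda_lt_l^2$ when $\Lambda=\lambda_l$. Telescoping gives $\sum_l\lambda_lt_l^2\le\Psi(S_j)=S_j\Theta$, which proves \eqref{eq:cheb}.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:main}(b)]
Suppose that $D^2<4\tau_n$, with $n$ minimal in the class considered. By Lemma~\ref{lem:min}, $e_k<3$ for all $k$.

We have $V_0\le D^2<4\tau_n$ and $V_n=(1+S_n)^2\ge4S_n\ge4\tau_n$. So there is $j\ge1$ with $V_{j-1}<4\tau_n\le V_j$. Put $S=S_j$ and $s=S_{j-1}$. Since $V_j>D^2$, inequality \eqref{eq:cost} at $j$ and inequality \eqref{eq:V} at $j-1$ give
\begin{equation}\label{eq:two}
(1-\Lambda)\nu_j<\Theta,\qquad\varepsilon(\nu_{j-1}-1)>s^2-2\tau_{j-1}+\gamma(s).
\end{equation}

\emph{Steps at most $1/10$.} Take $\Lambda=1/10$, so that $\Theta\le\frac13s^2+\frac7{60}s+\frac1{100}$. If $s\le1$, then $\Theta<\frac9{10}\le\frac9{10}\nu_j$, contrary to \eqref{eq:two}. If $s>1$, then \eqref{eq:drop}, \eqref{eq:two} and $\tau_{j-1}\le s$ give $\nu_j>(s-1)^2+\frac9{10}$. Hence
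\[
\tfrac9{10}\nu_j-\Theta>\tfrac{17}{30}s^2-\tfrac{23}{12}s+\tfrac{17}{10}>0 ,
\]
because the discriminant is negative. This again contradicts \eqref{eq:two}.

\emph{Constant steps.} Let $\lambda_i\equiv\lambda$, and take $\Lambda=\lambda$. Then $\varepsilon=1-\lambda$, $S=j\lambda$ and $\tau_{j-1}=\varepsilon s$. Write $q=\lambda\varepsilon$ and $z=\varepsilon\nu_j$. By \eqref{eq:drop}, $z\ge\varepsilon(\nu_{j-1}-1)+\varepsilon^2$. Since $s-\varepsilon=S-1$, we obtain from \eqref{eq:two}
\begin{equation}\label{eq:L}
L:=(S-1)^2+\gamma(s)<z<\Theta=\frac{(j+1)(2j+1)}6\,\lambda^2 .
\end{equation}
If $j\ge4$, then $\Theta\le S^2/2$ and $s\ge3S/4$. Therefore
\[
L-\Theta\ge\min\Big\{\tfrac12(S-2)^2,\ \tfrac12S^2-\tfrac{13}8S+\tfrac32\Big\}\ge0 ,
\]
contrary to \eqref{eq:L}. Thus $j\le3$.

We have $\lambda/\nu_j=q/z\le\eta:=1/(4L)\le1/2$, so Lemma~\ref{lem:haz} gives $M_l\le(1-\eta)^{-j}M_0$ for $l\le j$. Let $\beta\ge\max\{1,\,3j\eta(1-\eta)^{-j}\}$. Using $e_k<3$ in \eqref{eq:cost}, we get $V_j-D^2\le\beta(\Theta-z)$. On the other hand, \eqref{eq:V} gives $V_j-D^2>\sigma-z$, where $\sigma=S^2-2\varepsilon S+\gamma(S)+\varepsilon$. Together with $z>L$, these inequalities imply
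\begin{equation}\label{eq:last}
\sigma-\Theta<(\beta-1)(\Theta-L).
\end{equation}
We show that \eqref{eq:L} and \eqref{eq:last} are incompatible in each remaining case.
\begin{itemize}
\item Let $j=1$. We can take $\beta=3$, and $\Theta-L=\frac12-2\varepsilon$. Then
\[
\sigma-\Theta=1+\tfrac\varepsilon2-2q\ge1-4\varepsilon=2(\Theta-L).
\]
\item Let $j=2$. Here $\Theta-L=\frac12(1-\varepsilon-3\varepsilon^2)$, so \eqref{eq:L} forces $\lambda>1/2$. Then $\gamma(S)=1$ and $L\ge3/4$, and we can take $\beta=9/2$. Since $\sigma-\Theta=\frac52-6\varepsilon+\frac{11}2\varepsilon^2$,
\[
\sigma-\Theta-\tfrac72(\Theta-L)=\tfrac14\big(3-17\varepsilon+43\varepsilon^2\big)>0 .
\]
\item Let $j=3$. If $\lambda\le1/2$, then $L-\Theta=\frac{13}3\lambda^2-5\lambda+\frac32>0$, contrary to \eqref{eq:L}. If $\lambda>1/2$, then $L\ge5/4$ and we can take $\beta=4$. In this case
\[
\Theta-L=-\tfrac{13}3\lambda^2+6\lambda-2\le\tfrac1{13},\qquad\sigma-\Theta=\tfrac{13}3\lambda^2-6q+1+\varepsilon\ge\tfrac7{12}>\tfrac3{13}.
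\]
\end{itemize}
Every case is contradictory, so $D^2\ge4\tau_n$.
\end{proof}

\subsection{Long runs with arbitrary step sizes}

Throughout this subsection $j=0$. For $m\ge1$, let $P_m(k,k')$ be the probability that the first $\sG$-state visited after $\sG(m,k)$ is $\sG(m-1,k')$. With the remaining probability the chain stops at $\sF(m-1,m-1)$.

For a function $\varphi$ of an integer variable $w\ge0$, set
\[
\langle\varphi\rangle_{m,k}=\E\varphi\big(1+B(m,k]\big),\qquad\Delta\varphi(w)=\varphi(w+1)-2\varphi(w)+\varphi(w-1)\quad(w\ge1).
\]
At $\sG(m,k)$ we have $W_m=1+B(m,k]$ and $W_{m-1}=W_m+B_m-A_m$, and none of these Bernoulli variables has been read. At $\sF(m-1,m-1)$ we have $W_{m-1}=0$. If $\varphi(0)=0$, computing the conditional mean of $\varphi(W_{m-1})$ in two ways therefore gives
\begin{equation}\label{eq:heat}
\sum_{k'}P_m(k,k')\langle\varphi\rangle_{m-1,k'}=\langle\varphi+q_m\Delta\varphi\rangle_{m,k}.
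\end{equation}
Let $\xi_{m,k}=\langle w^2\rangle_{m,k}=g_{m,k}^2+\tau_k-\tau_m$, so that $g^2\le\xi\le g^2+g-1$. By \eqref{eq:heat}, the numbers
\[
\widetilde P_m(k,k')=P_m(k,k')\,\frac{\xi_{m-1,k'}}{\xi_{m,k}+2q_m}
\]
sum to $1$ over $k'$. Let $\kappa_n=n,\kappa_{n-1},\dots,\kappa_0$ be the Markov chain with these transition probabilities. We denote its expectation by $\widetilde\E$ and write $\xi_m=\xi_{m,\kappa_m}$.

\begin{lemma}\label{lem:tilt}
We have
\[
1\le\widetilde\E\min\{r_0^2,\ D^2/\xi_0\}+r_0^2\,\widetilde\E\,\xi_0^{-1/2}.
\]
\end{lemma}

\begin{proof}
Define $\widehat G_{m,k}$ and $\widehat F_{m,k}$ by adding $\sum_{m<i\le k}q_ir_{i-1}^2$ to $G_{m,k}$ and $F_{m,k}$. Then $\widehat F_{m,m}=0$, and Lemma~\ref{lem:rec} becomes
\begin{align*}
\widehat G_{m,k}&\le(1-\lambda_m)\widehat G_{m-1,k}+\lambda_m\widehat F_{m-1,k}-2q_mr_{m-1}^2,\\
\widehat F_{m,k}&\le(1-\lambda_k)\widehat F_{m,k-1}+\lambda_k\widehat G_{m,k-1}.
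\end{align*}
Let $H_{m,k}=\widehat G_{m,k}/\xi_{m,k}$. The triangle inequality gives $d(x_m,Tx_k)\le g_{m,k}r_m$, and hence $H_{m,k}\le r_m^2$. Thus $\overline H:=\sum_{k'}\widetilde P_m(k,k')H_{m-1,k'}\le r_{m-1}^2$. Applying the first recursion once and the second repeatedly, we obtain
\[
\xi_{m,k}H_{m,k}\le(\xi_{m,k}+2q_m)\overline H-2q_mr_{m-1}^2\le\xi_{m,k}\overline H .
\]
It follows that $1=H_{n,n}\le\widetilde\E H_{0,\kappa_0}$. To conclude, note that $H_{0,k}\le\min\{r_0^2,(D^2+r_0^2\tau_k)/\xi_{0,k}\}$ and $\tau_k\le\xi_{0,k}^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:gamma}
Along any sequence of finite step sequences with $\tau_n\to\infty$, we have $\widetilde\E\,\xi_0^{-1/2}\to0$, and $\xi_0/\tau_n$ converges in distribution to a Gamma variable $\Xi$ with shape $5/2$ and scale $4$.
\end{lemma}

\begin{proof}
Put $u_m=1+\tau_n-\tau_m$. For an integer $a\ge1$, let $U_{a,m}=\langle w^a\rangle_{m,\kappa_m}/\xi_m$. Then $U_{a,n}=1$, and \eqref{eq:heat} gives
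\begin{equation}\label{eq:incr}
\widetilde\E[U_{a,m-1}\mid\kappa_m]-U_{a,m}=q_m\,\frac{\langle\Delta w^a\rangle_{m,\kappa_m}-2U_{a,m}}{\xi_m+2q_m}.
\end{equation}

First take $a=1$, and write $g=g_{m,\kappa_m}$. We have $U_{1,m}=g/\xi_m\le1/g$ and $\xi_m+2q_m\le2g^2$. So the right-hand side of \eqref{eq:incr} is at most $-q_mU_{1,m}^3$. By Jensen's inequality, $\alpha_m=\widetilde\E U_{1,m}$ satisfies $\alpha_{m-1}\le\alpha_m(1-q_m\alpha_m^2)$, and therefore $\alpha_{m-1}^{-2}\ge\alpha_m^{-2}+2q_m$. Since $\xi_m^{-1/2}\le\sqrt2\,U_{1,m}$, we conclude that
\begin{equation}\label{eq:neg}
\widetilde\E\,\xi_m^{-1/2}\le\sqrt{2/u_m}.
\end{equation}

Next we prove, by induction on the integer $p\ge0$, that
\begin{equation}\label{eq:mom}
\widetilde\E\,\xi_m^p=c_pu_m^p+O\big(u_m^{p-1/2}\big),\qquad c_0=1,\quad c_p=2(2p+3)c_{p-1}.
\end{equation}
All implied constants depend only on the exponent. The case $p=0$ is trivial, so let $p\ge1$.

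If $N$ is a sum of independent Bernoulli variables and $b\ge1$, then $\E(b+N)^a\le(b+\E N)\,\E(b+1+N)^{a-1}$. This and Jensen's inequality give $g^a\le\langle w^a\rangle\le g(g+1)\cdots(g+a-1)$. Hence $\langle w^a\rangle=\xi^{a/2}+O(\xi^{(a-1)/2})$. For $a=2p+2$ we obtain
\[
\xi_m^p\le U_{a,m}=\xi_m^p+O\big(\xi_m^{p-1/2}\big),
\]
where the lower bound is again Jensen's inequality. Since $a(a-1)-2=2p(2p+3)$, the right-hand side of \eqref{eq:incr} equals
\[
q_m\Big(2p(2p+3)\,\xi_m^{p-1}+O\big(\xi_m^{p-3/2}\big)\Big).
\]
Moreover $\widetilde\E\,\xi_m^{p-3/2}=O(u_m^{p-3/2})$. For $p=1$ this is \eqref{eq:neg}, and for $p\ge2$ it follows from the induction hypothesis and H\"older's inequality. We take expectations in \eqref{eq:incr} and sum over the indices larger than $m$. As $u_{i-1}-u_i=q_i\le1/4$, comparison with an integral gives
\[
\widetilde\E U_{a,m}=c_pu_m^p+O\big(u_m^{p-1/2}\big).
\]
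In particular $\widetilde\E\,\xi_m^p=O(u_m^p)$, so $\widetilde\E\,\xi_m^{p-1/2}=O(u_m^{p-1/2})$, and \eqref{eq:mom} follows.

Finally, $c_p=4^p\,\Gamma(p+5/2)/\Gamma(5/2)=\E\,\Xi^p$. The lemma follows from \eqref{eq:neg} and \eqref{eq:mom} with $m=0$, together with (P4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose that no constant works. For each $C\in\mathbb N$, choose a counterexample to $(6\tau_n-C)r_n^2\le D^2$ with minimal $n$, normalized by $r_n=1$. Then $\tau_n>C/6$ and $D^2<6\tau_n$, and Lemma~\ref{lem:min} gives $r_0^2<6$. By Lemma~\ref{lem:tilt},
\[
1\le6\,\widetilde\E\min\{1,\tau_n/\xi_0\}+6\,\widetilde\E\,\xi_0^{-1/2}.
\]
Letting $C\to\infty$ and using Lemma~\ref{lem:gamma}, we obtain
\[
1\le6\,\E\min\{1,1/\Xi\}<6\,\E[1/\Xi]=1 ,
\]
a contradiction.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

The extremal mapping for Theorem~\ref{thm:main}(b) acts on a single geodesic, so it is available in particular in every hyperbolic space $\mathbb H^d$.

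\begin{example}\label{ex:segment}
Let $K=[x_0,b]$ be a nondegenerate geodesic segment, and let $\rho=\diam(K)/(1+S_n)$. Let $T$ move each $x\in K$ towards $b$ by the distance $\min\{\rho,d(x,b)\}$. This is the proximal mapping of $\rho\,d(\cdot,b)$, and it is nonexpansive. By induction $d(x_0,x_k)=\rho S_k$ for $k\le n$, so
\[
r_n=\frac{\diam(K)}{1+S_n}.
\]
For $n\ge10$, the steps $\lambda_i\equiv1/n$ belong to both classes in Theorem~\ref{thm:main}(b), and
\[
\frac{r_n\sqrt{\tau_n}}{\diam(K)}=\frac12\sqrt{1-\frac1n}\longrightarrow\frac12 .
\]
This completes the proof of Theorem~\ref{thm:main}.
\end{example}

For short runs, this example is the exact worst case for the given sequence of steps.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\Lambda=\max_{i\le n}\lambda_i$ and suppose that $(S_n+\Lambda)(2S_n+\Lambda)\le6(1-\Lambda)$. Then $d(x_n,Tx_n)\le D/(1+S_n)$, with equality in Example~\ref{ex:segment}.
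\end{proposition}

\begin{proof}
Normalize $r_n=1$ and take $j=n$ in Proposition~\ref{prop:cost}. Since $\nu_n=1$, the right-hand side of \eqref{eq:cost} is nonpositive. Hence $D^2\ge V_n=(1+S_n)^2$.
\end{proof}

The standard example of a planar rotation (cf.\ \cite{GY}) limits how far Theorem~\ref{thm:main}(c) can be improved.

\begin{example}
Let $K$ be the Euclidean unit disc, let $x_0$ be a unit vector, and let $\lambda_i\equiv1/2$. Let $T$ be the rotation by an angle $\theta$ with $\sin^2(\theta/2)=1/(n+1)$. Then $r_n^2=\frac4{n+1}\big(\frac n{n+1}\big)^n$, so $\tau_nr_n^2/\diam(K)^2\to1/(4e)$. Hence the number $6$ in Theorem~\ref{thm:main}(c) cannot be replaced by any number larger than $4e$.
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}

Nonpositive curvature improves the Baillon--Bruck bound for every sequence of step sizes. For constant steps, the optimal constant drops from $1/\sqrt\pi$ in normed spaces to exactly $1/2$ in $CAT(0)$ spaces.

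Two questions remain open. First, over all step sequences the optimal constant lies between $1/2$ and $\sqrt{7/24}$, and we conjecture that it equals $1/2$. By Theorem~\ref{thm:main}, a counterexample would need nonconstant steps, at least one of them larger than $1/10$, and $\tau_n<C/2$. We have not computed $C$. Second, the optimal constant in the limit $\tau_n\to\infty$ lies between $1/(2\sqrt e)\approx0.303$ and $1/\sqrt6\approx0.408$, and we do not know its value.

\end{document}
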